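\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{Horizon-Free Generalization Error Bounds for Operator Learning\\ in Nonlinear Parabolic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The long-time solution operator of an evolution equation is a deep composition of short-time maps, and learning guarantees for it usually deteriorate with the horizon unless these maps are contractive. We show that scalar semilinear parabolic equations with random initial data can be learned at rates that do not depend on the horizon at all. The equation may be unknown, unstable and multistable. Our main theorem bounds the joint entropy of the solution operators at all horizons by the entropy of a single time step and, up to logarithms, that of monotone functions of one variable. The proof shows that after logarithmically many steps, random solutions fall into a few groups within which almost all pairs are pointwise ordered. This also gives an explicit surrogate of logarithmic depth for any horizon. For nonlinear heat equations on the torus with smooth nonlinearity, we determine the minimax risk uniformly in the horizon: it is $n^{-2/3}$ up to logarithms, as in one-dimensional isotonic regression. Finally, if there is no neutral periodic orbit, the expected rollout error of any local model stays proportional to its one-step error for all time.
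\end{abstract}

\section{Introduction}
Operator learning replaces a numerical solver for a partial differential equation (PDE) by a model trained on input--output data \cite{Li,Kovachki}. For evolution equations, the most valuable predictions are those at late times, because they are the most expensive to simulate. They are also the hardest to certify. The solution operator at time $T$ is a composition of $T$ short-time maps, and each factor may amplify the errors made before it \cite{Lippe}.

Taniguchi and Sonoda \cite{TS} proved that depth has no statistical cost when the layers perform a contractive Picard iteration. Contraction confines their generalization bound to a short time interval. Beyond that interval, their estimate grows exponentially with $T$, unless the nonlinearity is strictly dissipative. This leaves open the question that matters for models such as the Allen--Cahn equation. When depth represents physical time and the dynamics are unstable, does the required amount of data have to grow with the horizon?

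For scalar parabolic equations with random initial data, we prove that it does not. No perturbation estimate can give this conclusion, because the solution operator does not depend on the equation continuously, uniformly in $T$. Two nonlinearities at distance $O(1/T)$ can have time-$T$ solution operators at distance of order one, even on average over the initial data (Remark~\ref{rem:nostab}). What we show is that the information missing from the short-time map is essentially one-dimensional.

The mechanism is the comparison principle in its quantitative form, the Harnack inequality. Sign-changing perturbations decay exponentially relative to positive ones. Positive perturbations cannot grow on average, since the solution is a bounded monotone function of the initial datum. Hence nearby random solutions soon become pointwise ordered, and they remain ordered forever. The rest of the evolution, however long, acts as a monotone map on a few chains.

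The paper makes five contributions. First, we prove this ordering theorem with exponential rates (Theorem~\ref{thm:order}). Second, we construct a surrogate of depth $O(\log n)$ that reaches error $O(n^{-1}\log n)$ from $n$ solution pairs at any horizon (Theorem~\ref{thm:surrogate}). Third, we prove horizon-free entropy and generalization bounds for unknown equations (Theorems~\ref{thm:entropy} and~\ref{thm:gen}). Fourth, we bound the error of pure rollout uniformly in time (Theorem~\ref{thm:rollout}). Finally, for nonlinear heat equations on the torus, we show that our rate is minimax optimal up to logarithms (Theorem~\ref{thm:torus}).

\section{Related Work}
The closest work is \cite{TS}, which combines the Picard-aligned neural operators of \cite{Furuya} with the state-transition view of depth in \cite{Sonoda}. For nonlinear heat equations with an $L$-Lipschitz nonlinearity, it gives risk $O(n^{-1/2})$ when $LT<1$. Time-uniform rollout bounds for neural operators are proved under contraction in \cite{TS,Zhang}. For ordinary networks, Golowich, Rakhlin and Shamir \cite{GRS} obtain depth-independent bounds by approximating a deep network with a shallower one followed by a univariate function. Our reduction has a similar shape. Theirs requires a bound on the product of the layer norms, which grows exponentially in our setting.

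In numerical analysis, time-uniform error bounds are known for solutions that approach a stable equilibrium \cite{SS}, and shadowing holds for Morse--Smale systems \cite{ACT}. On finite intervals, estimates for the Allen--Cahn equation can be expressed through the time integral of a principal eigenvalue \cite{BMO}. These results compare nearby equations. They do not bound the complexity of a class of long-time solution operators.

Our tools come from monotone dynamical systems. Such systems can carry arbitrary dynamics on unordered invariant sets \cite{Smale}, but their typical orbits approach equilibria or cycles \cite{Hirsch,PT,EHS}. Those theorems are qualitative and concern one fixed system, whereas we need finite-time estimates that are uniform over a class. We borrow exponential separation \cite{Birkhoff,PT2}, the selection of good times and the closing argument that go back to Pliss \cite{Pliss}, and the covering construction for exponential attractors \cite{EMZ}. The versions that we use are proved in full.

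\section{Problem Setting}
Let $D$ be a compact metric space with a Borel probability measure $\mu$ of full support, such as $\mathbb T^d=\mathbb R^d/(2\pi\mathbb Z)^d$. We study
\begin{equation}\tag{P}\label{P}
\partial_tu+Au=F(t,x,u),\qquad u(0)=u_0,
\end{equation}
where $F$ is independent of $t$ or $1$-periodic in $t$. If $\Psi$ is the time-one map of \eqref{P}, the solution operator at horizon $T\in\mathbb N$ is the iterate $\Psi^T$. The target is $\Psi_*^T$ for an unknown member $\Psi_*$ of a known class $\Omega$.

Write $X=C(D)$, $\|\cdot\|$ for the supremum norm, $\av f=\int f\,d\mu$, and $U=\{u\in X:\|u\|\le1\}$. Two functions are \emph{ordered} if $u\le w$ or $w\le u$ pointwise. For linear operators, $K\le K'$ means $Kf\le K'f$ for all $f\ge0$. For $\theta\in\mathbb R$, the map $u\mapsto\Psi(u)+\theta$ is denoted by $\Psi+\theta$.

\subsection{Target Operator Class}
Fix $\Lambda\ge2$, a compact set $\mathcal C\subset X$, and a nondecreasing function $\varpi\ge0$ with $\varpi(0+)=0$. Put $U_0=\{u\in X:\|u\|\le1-1/\Lambda\}$.

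\begin{assumption}\label{ass:map}
Every $\Psi\in\Omega$ maps $U$ into $U_0$. For $u,w\in U$ we have $\Psi(w)-\Psi(u)=K_{u,w}(w-u)$, where the linear operators $K_{u,w}$ on $X$ satisfy:
\begin{enumerate}[(a)]
\item (Harnack inequality) $\Lambda^{-1}\av f\le K_{u,w}f\le\Lambda\av f$ for $f\ge0$.
\item (Smoothing) $K_{u,w}(U)\subset\mathcal C$.
\item ($C^1$ regularity) $e^{-\varpi(r)}K_{u,u}\le K_{u',w'}\le e^{\varpi(r)}K_{u,u}$ whenever $\|u'-u\|\le r$ and $\|w'-u\|\le r$.
\end{enumerate}
\end{assumption}

By (a), $\Psi$ preserves order. By (c), it is continuously differentiable with $\Psi'(u)=K_{u,u}$. Nothing is assumed to be small.

\begin{proposition}\label{prop:pde}
Let $S(t)=e^{-tA}$ be a semigroup of sub-Markov kernels. Suppose that, for some $\alpha,C_0>0$ and all bounded Borel $f$,
\[
[S(t)f]_{C^\alpha}\le C_0t^{-1/2}\|f\|\quad(0<t\le1),\qquad
C_0^{-1}\av f\le S(1)f\le C_0\av f\quad(f\ge0).
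\]
Let $F$ be Borel and $L$-Lipschitz in $u\in[-1,1]$, with $F(t,x,1)\le-\sigma$ and $F(t,x,-1)\ge\sigma$ for some $\sigma>0$. Then the time-one map sends $U$ into $U_0$ and satisfies {\rm(a)} and {\rm(b)}, with $\Lambda$ and $\mathcal C$ determined by $\alpha,C_0,L,\sigma$. If $\partial_uF$ has modulus of continuity $\varpi_0$ in $u$, then {\rm(c)} holds with $\varpi(r)=\varpi_0(e^Lr)$.
\end{proposition}

See Appendix~\ref{app:pde} for the proof. The sign condition keeps solutions in $U$ for all time. By the Nash--Aronson estimates \cite{Aronson}, the conditions on $S$ hold for $A=-\operatorname{div}(a\nabla)+b\cdot\nabla$ on $\mathbb T^d$ with bounded measurable $b$ and bounded measurable, uniformly elliptic $a$. They also hold for the Neumann Laplacian on a smooth bounded connected domain. Both $A$ and $F$ may be unknown, and no gradient structure is needed.

\subsection{Initial Data Distribution}
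\begin{assumption}\label{ass:data}
The law $\Pi$ of $u_0$ is supported on $U_0$. There is $\rho<\infty$ such that every Borel $f:U_0\to[0,\infty]$ satisfies
\[
\E f(u_0)\le\rho\,\sup_{g\in X}\int_{\{c\in\mathbb R:\,g+c\in U_0\}}f(g+c)\,dc .
\]
\end{assumption}

\begin{remark}\label{rem:gp}
Only one scalar of randomness is required. The assumption holds if the conditional law of $\av{u_0}$ given $u_0-\av{u_0}$ has density at most $\rho$. It also holds for a continuous stationary Gaussian field on $\mathbb T^d$ with $\operatorname{Var}\av{u_0}>0$, conditioned on any event $E\subset U_0$ of positive probability. Indeed, before conditioning the constant mode is independent of the others, so we may take $\rho^{-1}=\mathbb P(E)(2\pi\operatorname{Var}\av{u_0})^{1/2}$. This covers Mat\'ern fields conditioned on a Sobolev ball, as in \cite{TS}.
\end{remark}

Unless stated otherwise, both assumptions are in force, and $C$ denotes constants that depend only on $\Lambda,\mathcal C,\varpi,\rho$. \emph{No constant depends on $T$.}

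\subsection{Population and Empirical Risks}
We observe i.i.d.\ triples $(u_{0,i},x_i,y_i)$, $1\le i\le n$, with
\[
(u_{0,i},x_i)\sim\Pi\otimes\mu,\qquad |y_i|\le2,\qquad \E[y_i\mid u_{0,i},x_i]=\Psi_*^T(u_{0,i})(x_i).
\]
Thus each trajectory contributes one possibly noisy value, and no intermediate state is seen. We regard an operator $\Gamma:U_0\to U$ as a function of $(u_0,x)$ and write $\|\Gamma\|_q$ for its $L^q(\Pi\otimes\mu)$ norm. The risks are
\[
\mathcal L[\Gamma]=\|\Gamma-\Psi_*^T\|_2^2,\qquad
\widehat{\mathcal L}_n[\Gamma]=\frac1n\sum_{i=1}^n|\Gamma(u_{0,i})(x_i)-y_i|^2 .
\]
Let $\mathcal H_\Omega(\eps)$ be the logarithm of the $\eps$-covering number of $\Omega$ in the \emph{one-step} metric $d(\Psi,\bar\Psi)=\sup_{u\in U}\|\Psi(u)-\bar\Psi(u)\|$, with centers in $\Omega$. Our object of study is the class of solution operators at \emph{all} horizons,
\[
\mathcal B=\{\Psi^T:\Psi\in\Omega,\ T\in\mathbb N\}.
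\]
Its bracketing entropy $H_q(\eps)$ is the logarithm of the least number of pairs of Borel maps $\underline\Gamma,\overline\Gamma:U_0\to U$ with $\|\overline\Gamma-\underline\Gamma\|_q\le\eps$ such that each member of $\mathcal B$ lies between the two maps of some pair.

\section{Long-Time Dynamics as a Model of Logarithmic Depth}
The first result is the source of all later reductions to one dimension.

\begin{theorem}[Ordering of random solutions]\label{thm:order}
Let $\Phi=\Psi+\theta$ with $\Psi\in\Omega$ and $|\theta|\le1/\Lambda$, and let $0<\xi<1/2$. There are disjoint Borel sets $E_1,\dots,E_k\subset U_0$ with $k\le C\log(1/\xi)$ and $\Pi(\bigcup_iE_i)\ge1-\xi$ such that, for all $N\ge C\log(1/\xi)$, all $i$ and all $w_0\in E_i$,
\[
\Pi\{u_0\in E_i:\ \Phi^N(u_0)\text{ and }\Phi^N(w_0)\text{ are not ordered}\}\le\xi .
\]
\end{theorem}

More than one set is needed in general, because distinct stable equilibria can be unordered. Next we control errors made in the first $N$ steps. For $T\ge N$, put
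\[
G^\theta_{N,T}=\Psi^{T-N}\circ(\Psi+\theta)^N .
\]

\begin{lemma}[Early errors]\label{lem:early}
For each $\delta\in(0,1)$ there are $C_\delta,\eta_\delta>0$ such that
\[
\|G^{\eta}_{N,T}-G^{-\eta}_{N,T}\|_1\le C_\delta e^{\delta N}\eta
\qquad\text{for all }\Psi\in\Omega,\ T\ge N\ge1,\ 0\le\eta\le\eta_\delta .
\]
\end{lemma}

The reason is that an orbit which has contracted strongly is trapped and cannot expand again. Together, the two results give a predictor that takes a few local steps and then compares the result with stored examples.

\begin{theorem}[A surrogate of logarithmic depth]\label{thm:surrogate}
There is a constant $C_1$ with the following property. Let $n\ge C_1$, $N=\lceil C_1\log n\rceil$, $\eta=n^{-3}$ and $T\ge N$. Let $\Psi\in\Omega$, and let $\widehat\Psi:U\to U_0$ be any Borel map with $d(\widehat\Psi,\Psi)\le\eta$. Given i.i.d.\ $a_1,\dots,a_n\sim\Pi$ and their outputs $\Psi^T(a_i)$, define the pointwise maximum
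\[
\widehat\Gamma(u_0)=\max\Bigl(\{-1\}\cup\bigl\{\Psi^T(a_i):(\widehat\Psi-\eta)^N(a_i)\le(\widehat\Psi+\eta)^N(u_0)\bigr\}\Bigr).
\]
Then $\E\|\widehat\Gamma-\Psi^T\|_1\le Cn^{-1}\log n$.
\end{theorem}

Given the local model, this predictor needs no optimization. A prediction costs $N$ local steps and $n$ comparisons, and only the stored outputs depend on $T$. The proofs are in Appendices~\ref{app:order} and~\ref{app:early}.

\section{Generalization Error Bounds}
We now state the main theorem.

\begin{theorem}[Horizon-free entropy]\label{thm:entropy}
\leavevmode
\begin{enumerate}[\rm(i)]
\item For each $\nu\in(0,1)$ there is $\eps_\nu>0$ such that, for $q\in\{1,2\}$ and $0<\eps\le\eps_\nu$,
\[
H_q(\eps)\le\mathcal H_\Omega(\eps^{q+\nu})+C\eps^{-1}\log^2(1/\eps).
\]
\item Without condition {\rm(c)} of Assumption~\ref{ass:map}, we still have $H_1(\eps)\le\mathcal H_\Omega(\eps^4)+\eps^{-C}$ for $0<\eps\le1/C$.
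\end{enumerate}
\end{theorem}

Thus, if the one-step entropy is $O(\eps^{-p})$ with $p\ge1$, the $L^1$ entropy of all horizons together is at most $\eps^{-p-o(1)}$. The proof encodes $\Psi^T$ by an approximate one-step map and a table of $O(\eps^{-1}\log(1/\eps))$ pairs of states. Each state costs only $O(\log(1/\eps))$ bits, because it lies near a finite-dimensional attractor.

\begin{theorem}[Horizon-free generalization]\label{thm:gen}
For every $T\in\mathbb N$ and $\eps,\zeta\in(0,1)$, each of the following holds with probability at least $1-\zeta$.
\begin{enumerate}[\rm(i)]
\item Every minimizer $\widehat\Gamma$ of $\widehat{\mathcal L}_n$ over $\{\Psi^T:\Psi\in\Omega\}$, or over $\mathcal B$, satisfies
\[
\mathcal L[\widehat\Gamma]\le C\Bigl(\eps+\frac{H_1(\eps)+\log(2/\zeta)}n\Bigr).
\]
\item Every minimizer $\widehat\Gamma$ of $\widehat{\mathcal L}_n$ over the maps $\underline\Gamma$ of a bracketing that attains $H_2(\eps)$ satisfies
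\[
\mathcal L[\widehat\Gamma]\le C\Bigl(\eps^2+\frac{H_2(\eps)+\log(2/\zeta)}n\Bigr).
\]
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix~\ref{app:entropy}.

\paragraph{Explicit rates.}
If $\mathcal H_\Omega(\eps)=O(\eps^{-p})$, the second estimator has risk at most
$n^{-\min\{2/3,\,1/(1+p)\}+o(1)}$, uniformly in $T$. It does not need to know $T$. For merely Lipschitz nonlinearities, the first estimator has an algebraic rate, again uniformly in $T$.

\section{Long-Time Prediction by Rollout Alone}
The preceding results use labels at the target horizon. We now ask when a local model suffices by itself. Call a periodic point $\varphi=\Psi^p(\varphi)$ \emph{neutral} if the spectral radius of $(\Psi^p)'(\varphi)$ equals $1$.

\begin{theorem}[Time-uniform rollout error]\label{thm:rollout}
If $\Psi\in\Omega$ has no neutral periodic point, there is $C_\Psi<\infty$ such that every Borel map $\widehat\Psi:U\to U$ satisfies
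\[
\sup_{T\in\mathbb N}\ \E\bigl\|\widehat\Psi^T(u_0)-\Psi^T(u_0)\bigr\|\le C_\Psi\,d(\widehat\Psi,\Psi).
\]
\end{theorem}

The model need not be monotone or smooth. The hypothesis concerns only the leading multiplier, so it allows unstable and nonhyperbolic equilibria, including continua of them. The proof, in Appendix~\ref{app:rollout}, shows that every approximate orbit expands positive perturbations at a uniform rate until it is trapped.

\section{A Concrete Example: Minimax Rates on the Torus}
Consider $\partial_tu-\Delta u=F(u)$ on $\mathbb T^d$ with $F$ in the H\"older class
\[
\mathcal F_\beta=\{F:\|F\|_{C^\beta[-1,1]}\le L,\ F(1)\le-\sigma,\ F(-1)\ge\sigma\},
\]
where $\beta=1$ means Lipschitz. The constant $L$ is arbitrary. In this section, constants may also depend on $d,\beta,L,\sigma$ and $\Pi$.

\begin{theorem}[Rates uniform in the horizon]\label{thm:torus}
Let $n\ge2$. The following bounds hold for all $F\in\mathcal F_\beta$ and all $T\in\mathbb N$.
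\begin{enumerate}[\rm(i)]
\item The estimator of Theorem~\ref{thm:gen}{\rm(i)} satisfies $\E\mathcal L\le Cn^{-c}$ for some $c>0$ if $\beta=1$, and $\E\mathcal L\le Cn^{-1/2}\log n$ if $\beta>1$.
\item If $\beta>2$, the estimator of Theorem~\ref{thm:gen}{\rm(ii)}, with a suitable $\eps$, satisfies $\E\mathcal L\le Cn^{-2/3}(\log n)^{4/3}$.
\end{enumerate}
Conversely, let $\beta>2$ and let $\sigma/L$ be small enough, depending on $\beta$. Suppose that $\|u_0\|\le1/2$ almost surely and that the density of $\av{u_0}$ has a positive lower bound on an interval. Then, for labels $y_i\in\{-1,1\}$ and all $T\ge Cn^{\beta/3}$,
\begin{equation}\label{eq:lower}
\inf_{\widehat\Gamma}\ \sup_{F\in\mathcal F_\beta}\E\mathcal L[\widehat\Gamma]\ge C^{-1}n^{-2/3},
\end{equation}
where the infimum is over all estimators.
\end{theorem}

Part (i) extends the short-time rate $n^{-1/2}$ of \cite{TS} to every horizon, up to a logarithm, as soon as $\beta>1$. Part (ii) and \eqref{eq:lower} determine the horizon-free minimax exponent, which is the same for all $\beta>2$. The lower bound applies to the centered fields of Remark~\ref{rem:gp} conditioned on $\|u_0\|\le1/2$.

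\begin{remark}\label{rem:nostab}
The proof of \eqref{eq:lower}, with a single bump, produces two nonlinearities within $O(1/T)$ of a fixed $F_0$ whose time-$T$ operators stay a fixed distance apart in $L^1(\Pi\otimes\mu)$. So the hypothesis of Theorem~\ref{thm:rollout} cannot be dropped, and Theorem~\ref{thm:entropy} covers equations for which no time-uniform stability estimate exists.
\end{remark}

As a local model we may use the Picard-type Fourier neural operator of \cite{TS}. Let $P_M$ be the tensor-product Fej\'er operator with cutoff $M$. Let $\varrho$ be the piecewise affine interpolant of $F$ on $W$ equal subintervals of $[-1,1]$, extended by constants; it is a ReLU network of size $O(W)$. Set $y^{(0)}=0$ and
\[
y^{(k+1)}(t)=P_Me^{t\Delta}w+\int_0^tP_Me^{(t-s)\Delta}\varrho(y^{(k)}(s))\,ds ,
\]
and let $\widehat\Psi(w)$ be $y^{(\ell)}(1)$, clipped to $U_0$.

\begin{corollary}[Rollout of the Picard-type FNO]\label{cor:fno}
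For $F\in\mathcal F_\beta$ with $\beta\ge1$,
\[
d(\widehat\Psi,\Psi)\le\eta_{\rm FNO}:=C(M^{-1/2}+W^{-1})+L^\ell/\ell!\,.
\]
If $\beta>1$ and all zeros of $F$ are simple, then $\sup_T\E\|\widehat\Psi^T(u_0)-\Psi^T(u_0)\|\le C_F\,\eta_{\rm FNO}$.
\end{corollary}

This includes the Allen--Cahn nonlinearity $F(u)=\lambda(u-4u^3)$ for every $\lambda>0$. The proofs for this section are in Appendix~\ref{app:torus}.

\section{Conclusion}
For scalar parabolic equations with random initial data, order can take the place of contraction in the statistical theory of depth. After logarithmically many steps, the remaining evolution is described by a few monotone functions of one variable. Sample complexity and surrogate size are therefore bounded independently of the horizon. In the torus example, the cost of an unlimited horizon is that of isotonic regression, up to logarithms.

\begin{thebibliography}{99}\small
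\bibitem{Aronson} D.~G. Aronson. Non-negative solutions of linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa} 22, 1968.
\bibitem{ACT} J.~M. Arrieta, A.~N. Carvalho, and C.~R. Takaessu Jr. Shadowing for infinite dimensional dynamical systems. arXiv:2502.08315, 2025.
\bibitem{BMO} S. Bartels, R. M\"uller, and C. Ortner. Robust a priori and a posteriori error analysis for the approximation of Allen--Cahn and Ginzburg--Landau equations past topological changes. \emph{SIAM J. Numer. Anal.} 49, 2011.
\bibitem{Birkhoff} G. Birkhoff. Extensions of Jentzsch's theorem. \emph{Trans. Amer. Math. Soc.} 85, 1957.
\bibitem{CH} R.~G. Casten and C.~J. Holland. Instability results for reaction diffusion equations with Neumann boundary conditions. \emph{J. Differential Equations} 27, 1978.
\bibitem{EMZ} M. Efendiev, A. Miranville, and S. Zelik. Exponential attractors for a nonlinear reaction-diffusion system in $\mathbb R^3$. \emph{C. R. Acad. Sci. Paris} 330, 2000.
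\bibitem{EHS} G.~A. Enciso, M.~W. Hirsch, and H.~L. Smith. Prevalent behavior of strongly order preserving semiflows. \emph{J. Dynam. Differential Equations} 20, 2008.
\bibitem{Furuya} T. Furuya, K. Taniguchi, and S. Okuda. Quantitative approximation for neural operators in nonlinear parabolic equations. \emph{ICLR}, 2025.
\bibitem{GRS} N. Golowich, A. Rakhlin, and O. Shamir. Size-independent sample complexity of neural networks. \emph{COLT}, 2018.
\bibitem{Hirsch} M.~W. Hirsch. Stability and convergence in strongly monotone dynamical systems. \emph{J. Reine Angew. Math.} 383, 1988.
\bibitem{KT} A.~N. Kolmogorov and V.~M. Tikhomirov. $\eps$-entropy and $\eps$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14, 1959.
\bibitem{Kovachki} N. Kovachki et al. Neural operator: Learning maps between function spaces with applications to PDEs. \emph{J. Mach. Learn. Res.} 24, 2023.
\bibitem{Li} Z. Li et al. Fourier neural operator for parametric partial differential equations. \emph{ICLR}, 2021.
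\bibitem{Lippe} P. Lippe et al. PDE-Refiner: Achieving accurate long rollouts with neural PDE solvers. \emph{NeurIPS}, 2023.
\bibitem{Pliss} V.~A. Pliss. On a conjecture of Smale. \emph{Differ. Uravn.} 8, 1972.
\bibitem{PT} P. Pol\'a\v cik and I. Tere\v s\v c\'ak. Convergence to cycles as a typical asymptotic behavior in smooth strongly monotone discrete-time dynamical systems. \emph{Arch. Rational Mech. Anal.} 116, 1992.
\bibitem{PT2} P. Pol\'a\v cik and I. Tere\v s\v c\'ak. Exponential separation and invariant bundles for maps in ordered Banach spaces with applications to parabolic equations. \emph{J. Dynam. Differential Equations} 5, 1993.
\bibitem{SS} J.~M. Sanz-Serna and A.~M. Stuart. A note on uniform in time error estimates for approximations to reaction-diffusion equations. \emph{IMA J. Numer. Anal.} 12, 1992.
\bibitem{Smale} S. Smale. On the differential equations of species in competition. \emph{J. Math. Biol.} 3, 1976.
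\bibitem{Sonoda} S. Sonoda, Y. Hashimoto, I. Ishikawa, and M. Ikeda. Why and when deep is better than shallow. arXiv:2505.15064, 2025.
\bibitem{TS} K. Taniguchi and S. Sonoda. Generalization error bounds for Picard-type operator learning in nonlinear parabolic PDEs. arXiv:2605.10277, 2026.
\bibitem{Tsybakov} A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{Zhang} Q. Zhang, D. Feng, Y. Wang, and H. Wang. IADR: Interface-augmented neural operator for phase-field mean-curvature flow. arXiv:2611.30153, 2026.
\end{thebibliography}

\appendix
\section*{Limitations}
The constants are independent of $T$, but they grow very quickly with the strength $L$ of the nonlinearity. In the merely Lipschitz case, the exponent of the rate also depends on $L$. The Harnack condition excludes Dirichlet boundary conditions and systems without a comparison principle. All errors are averaged over the initial data. The estimators of Theorem~\ref{thm:gen} are not claimed to be computable in polynomial time.

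\section{Admissible Equations: Proof of Proposition~\ref{prop:pde}}\label{app:pde}
Write the mild formulation as
\[
u(t)=e^{-Lt}S(t)u_0+\int_0^te^{-L(t-s)}S(t-s)\bigl[F(s,\cdot,u(s))+Lu(s)\bigr]ds .
\]
The function $F+Lu$ is nondecreasing in $u\in[-1,1]$, so its absolute value is at most $L-\sigma$. Hence the Picard iterates stay in $U$. They converge by the usual factorial estimate, and $\|u(1)\|\le1-\sigma(1-e^{-L})/L$.

For a bounded Borel potential $V(t,x)$, let $K_V$ be the time-one propagator of $\partial_tz+Az=Vz$. We have $K_{V+c}=e^cK_V$ for constants $c$. For $V\ge0$, all terms of the Dyson series are positive operators that increase with $V$. Therefore
\begin{equation}\label{eq:potential}
0\le K_{V'}\le e^{\sup|V-V'|}K_V .
\end{equation}
The difference of the solutions $u(t)$ and $w(t)$ starting from $u$ and $w$ solves this linear equation, with $V$ the difference quotient of $F$. Where $u(t)=w(t)$, set $V=\partial_uF$ in the $C^1$ case and $V=0$ otherwise. Then $|V|\le L$, and we put $K_{u,w}=K_V$.

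Comparing with $K_0=S(1)$ in \eqref{eq:potential} gives (a). Duhamel's formula gives $[K_Vf]_{C^\alpha}\le C_0(1+2Le^L)\|f\|$, so (b) follows from the Arzel\`a--Ascoli theorem. Finally, solutions that start within $r$ of $u$ remain within $e^Lr$ of $u(t)$ for $t\le1$. The potentials of $K_{u',w'}$ and $K_{u,u}$ then differ by at most $\varpi_0(e^Lr)$, and \eqref{eq:potential} gives (c). \qed

\section{Ordering of Random Solutions: Proof of Theorem~\ref{thm:order}}\label{app:order}
\subsection{Preliminary Estimates}
For any sequence $(u_j)_{j\ge0}$ in $U$ and $i\le j$, put
\[
J_{j,i}=\Psi'(u_{j-1})\cdots\Psi'(u_i),\qquad J_{i,i}=I,\qquad v_j=J_{j,0}1,\qquad m_j=\av{v_j}.
\]
Condition (a) gives the first two of the following estimates. The other two follow from $1\le\Lambda^2v_i/m_i$ and from $\|K\|=\|K1\|$ for positive $K$:
\begin{equation}\label{eq:harnack}
\Lambda^{-1}\le\frac{m_{j+1}}{m_j}\le\Lambda,\quad
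\Lambda^{-2}m_j\le v_j\le\Lambda^2m_j,\quad
J_{j,i}1\le\Lambda^2\frac{v_j}{m_i},\quad
\|J_{j,i}\|\le\Lambda^4\frac{m_j}{m_i}.
\end{equation}

Suppose that $u_{j+1}=\Psi(u_j)+\theta_j$ with fixed constants $|\theta_j|\le1/\Lambda$. Along a line $u_0=g+c$, the number $m_j$ is the derivative in $c$ of $\av{u_j}\in[-1,1]$. Assumption~\ref{ass:data} therefore yields
\begin{equation}\label{eq:mean}
\E m_j\le2\rho\qquad\text{for every }j.
\end{equation}

Define $\gamma>0$ by $e^{-6\gamma}=1-\Lambda^{-2}$. If $K=K_j\cdots K_1$ is a product of operators satisfying (a), then
\begin{equation}\label{eq:sep}
Kf\text{ takes both signs}\quad\Longrightarrow\quad|Kf|\le2e^{-6\gamma j}\|f\|\,K1 .
\end{equation}
To see this, let $h_0=1$, $h_i=K_ih_{i-1}$ and $P_ig=K_i(h_{i-1}g)/h_i$. Then $P_i1=1$, and $P_ig\ge\Lambda^{-2}\av{h_{i-1}g}/\av{h_{i-1}}$ for $g\ge0$. So $P_i$ contracts oscillations by the factor $1-\Lambda^{-2}$. Since $Kf/K1=P_j\cdots P_1f$, and a function taking both signs is bounded by its oscillation, \eqref{eq:sep} follows.

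Fix $r_1\in(0,1]$ with $\varpi(r_1)\le\gamma$, and put $r_0=r_1/(2\Lambda^4)$. Call $s$ a \emph{slow time} of an orbit $(u_j)$ of $\Phi=\Psi+\theta$ if $m_j\le m_se^{\gamma(j-s)}$ for all $j\ge s$.

\begin{lemma}\label{lem:alt}
Let $s$ be a slow time of $(u_j)$, and let $(w_j)$ be an orbit of $\Phi$ with $\|w_s-u_s\|\le r_0$. If $N\ge s$ and $u_N,w_N$ are not ordered, then
\[
|w_N-u_N|\le2r_0e^{-5\gamma(N-s)}J_{N,s}1\le r_1e^{-4\gamma(N-s)} .
\]
\end{lemma}

\begin{proof}
The second inequality follows from \eqref{eq:harnack}. Since $\Phi$ preserves order, $w_j-u_j$ takes both signs for every $j\le N$. We prove the claim at each $j\in[s,N]$ by induction. Write $w_j-u_j=K(w_s-u_s)$, where $K$ is the product of the $K_{u_i,w_i}$ for $s\le i<j$. By induction $\|w_i-u_i\|\le r_1$ for these $i$, so (c) gives $K1\le e^{\gamma(j-s)}J_{j,s}1$. Now apply \eqref{eq:sep}.
\end{proof}

\subsection{Proof of the Theorem}
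\paragraph{Step 1: The sets $E_i$.}
By \eqref{eq:mean} and Markov's inequality, there is an integer $1\le S\le C\log(1/\xi)$ such that, with probability at least $1-\xi$,
\[
m_j<\Lambda^{-1}e^{\gamma(j-1)}\le m_1e^{\gamma(j-1)}\qquad\text{for all }j>S .
\]
On this event, $m_je^{-\gamma j}$ attains its maximum over $j\ge1$, and its first maximizer $s$ is at most $S$. Thus $s$ is a slow time, and
\begin{equation}\label{eq:good}
m_s\ge\Lambda^{-1},\qquad m_j\le\Lambda^Se^{\gamma j}\quad(j\ge0).
\end{equation}
By (b), $\Phi(U)\subset\Phi(0)+\mathcal C$. Partition this compact set into at most $C$ Borel pieces of diameter at most $r_0$. Define the sets $E_i$ by splitting the event according to $s$ and to the piece that contains $u_s$. There are at most $CS$ of them.

\paragraph{Step 2: A small shift restores the order.}
Let $u_0,w_0\in E_i$ and $N\ge S$, and suppose that $u_N,w_N$ are not ordered. Lemma~\ref{lem:alt}, \eqref{eq:harnack} and \eqref{eq:good} give
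\[
w_N\le u_N+r_1e^{-5\gamma(N-S)}v_N .
\]
Put $h=r_1\Lambda^{-S-2}e^{-2\gamma N}$, so that $u_0+h\in U$. For $j\le N$ we have
\[
he^{-\gamma j}v_j\le\Phi^j(u_0+h)-u_j\le he^{\gamma j}v_j\le r_1 .
\]
The last inequality follows from \eqref{eq:harnack} and \eqref{eq:good}, and the other two follow from it and (c) by induction on $j$. Consequently,
\[
\Phi^N(u_0+h)\ge u_N+r_1\Lambda^{-S-2}e^{-3\gamma N}v_N\ge w_N
\]
as soon as $e^{2\gamma N}\ge\Lambda^{S+2}e^{5\gamma S}$. This holds for $N\ge C\log(1/\xi)$.

\paragraph{Step 3: Measure of the exceptional set.}
By Step 2 and monotonicity, if $u_0$ belongs to the exceptional set in the theorem, then $u_0+c$ does not for any $c\ge h$. So this set meets every line $g+\mathbb R$ in a set of length at most $h$. By Assumption~\ref{ass:data} its probability is at most $\rho h$, which is at most $\xi$ for $N\ge C\log(1/\xi)$. \qed

\section{Early Errors: Proofs of Lemma~\ref{lem:early} and Theorem~\ref{thm:surrogate}}\label{app:early}
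A sequence $(u_j)$ in $U$ is an \emph{$\eta$-pseudo-orbit} of $\Psi$ if $\|u_{j+1}-\Psi(u_j)\|\le\eta$ for all $j$.

\begin{lemma}[Trapping]\label{lem:trap}
For each $\delta\in(0,1)$ there are $B_\delta\ge1$ and $\eta_\delta\in(0,1/\Lambda]$ with the following property. Every $\eta_\delta$-pseudo-orbit of every $\Psi\in\Omega$ has a time $s_0\in\mathbb N\cup\{\infty\}$ such that
\[
m_s\ge B_\delta^{-1}e^{-\delta s}\quad(s<s_0),\qquad
\|J_{T,s}\|\le\Lambda^8B_\delta^2\,e^{-\delta(T-s)/2}\quad(T\ge s\ge s_0).
\]
\end{lemma}

\begin{proof}
Choose $r>0$ with $\varpi(r)\le\delta/2$, and put $r'=r/(5\Lambda^4)$. If $\eta_\delta\le r'/4$, then by (b) the states $u_j$ with $j\ge1$ are covered by fewer than $Q$ sets of diameter at most $r'$, where $Q$ depends only on $r'$ and $\mathcal C$. Put $R=2\Lambda^5$, $B_\delta=R^Q$ and $b_j=m_je^{\delta j}$. Let $s_0$ be the first $j$ with $b_j<R^{-Q}$. The first claim holds by definition, so assume $s_0<\infty$.

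\emph{Step 1: A contracting near-return.} For $1\le k\le Q$, let $t_k$ be the last $j<s_0$ with $b_j\ge R^{-k}$. Since $b_0=1$ and $b_{j+1}\ge b_j/\Lambda$, we have
\[
t_k\ge1,\qquad R^{-k}\le b_{t_k}<\Lambda R^{-k},\qquad b_j\le b_{t_k}\quad(t_k\le j<s_0).
\]
In particular, the $t_k$ are strictly increasing. By the pigeonhole principle, two of them, say $a$ and $a+p$, satisfy $\|u_{a+p}-u_a\|\le r'$. By \eqref{eq:harnack}, for $0\le i\le j\le p$,
\begin{equation}\label{eq:period}
e^{\delta(j-i)}\|J_{a+j,a+i}\|\le\Lambda^4\frac{b_{a+j}}{b_{a+i}}\le
\begin{cases}\Lambda^4B_\delta&\text{always},\\ \Lambda^4&\text{if }i=0,\\ 1/2&\text{if }i=0\text{ and }j=p.\end{cases}
\end{equation}

\emph{Step 2: The orbit repeats this segment.} Decrease $\eta_\delta$ so that $2\eta_\delta\Lambda^4B_\delta\sum_{i\ge0}e^{-\delta i/2}\le r'$. Suppose that $\|u_{a+lp}-u_a\|\le4r'$, which is true for $l=0$, and put $z_i=u_{a+lp+i}-u_{a+i}$. Then $\|z_{i+1}-K_iz_i\|\le2\eta_\delta$ with $K_i=K_{u_{a+i},u_{a+lp+i}}$. Moreover, $K_i\le e^{\delta/2}\Psi'(u_{a+i})$ whenever $\|z_i\|\le r$. By \eqref{eq:period} and induction on $j\le p$,
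\[
\|z_j\|\le4r'e^{\delta j/2}\|J_{a+j,a}\|+r'\le r .
\]
At $j=p$ the middle expression is at most $3r'$. Hence $\|u_{a+(l+1)p}-u_a\|\le4r'$, and the argument applies to every $l$.

\emph{Step 3: Contraction.} By Step 2 and (c), $\Psi'(u_{a+lp+i})\le e^{\delta/2}\Psi'(u_{a+i})$ for all $l\ge0$ and $0\le i<p$. For $T\ge s\ge a$, split $[s,T]$ into complete periods and at most two incomplete ones, and apply \eqref{eq:period} to each. This proves the second claim, since $a<s_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:early}]
For $|\theta|\le\eta$, the sequence that defines $G^\theta_{N,T}(u_0)$ is an $\eta$-pseudo-orbit. The chain rule gives
\begin{equation}\label{eq:chain}
\frac{\partial}{\partial\theta}\av{G^\theta_{N,T}(u_0)}=\sum_{s=1}^N\av{J_{T,s}1}.
\end{equation}
By \eqref{eq:harnack} and Lemma~\ref{lem:trap}, a term with $s<s_0$ is at most $\Lambda^2B_\delta e^{\delta s}m_T$. The remaining terms are dominated by a geometric series. So the sum is at most $C_\delta e^{\delta N}(1+m_T)$. Take expectations using \eqref{eq:mean}, and integrate over $\theta\in[-\eta,\eta]$.
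\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:surrogate}]
Let $a_0\sim\Pi$ be the test input. Monotonicity of $\Psi$ gives, by induction,
\begin{equation}\label{eq:sandwich}
(\Psi-2\eta)^N\le(\widehat\Psi-\eta)^N\le\Psi^N\le(\widehat\Psi+\eta)^N\le(\Psi+2\eta)^N .
\end{equation}

\emph{Error from below.} For $0\le i\le n$, put
\[
Y_i=\max\bigl(\{-1\}\cup\{\Psi^T(a_j):j\ne i,\ \Psi^N(a_j)\le\Psi^N(a_i)\}\bigr).
\]
Then $Y_i\le\Psi^T(a_i)$, and $\widehat\Gamma(a_0)\ge Y_0$ by \eqref{eq:sandwich}. Apply Theorem~\ref{thm:order} with $\theta=0$ and $\xi=(n+1)^{-3}$. With probability at least $1-(n+1)^2\xi$, the $n+1$ states $\Psi^N(a_i)$ split into at most $C\log n$ totally ordered groups. Within a group, $Y_i$ dominates the output of the preceding member. So the sum of $\av{\Psi^T(a_i)-Y_i}$ over the group is at most $2$, by telescoping. Exchangeability now gives $\E\av{\Psi^T(a_0)-Y_0}\le Cn^{-1}\log n$.

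\emph{Error from above.} Put $Z=G^{2\eta}_{N,T}-G^{-2\eta}_{N,T}\ge0$. If $a_i$ enters the maximum that defines $\widehat\Gamma(a_0)$, then $G^{-2\eta}_{N,T}(a_i)\le G^{2\eta}_{N,T}(a_0)$ by \eqref{eq:sandwich}. Hence
\[
\widehat\Gamma(a_0)\le\Psi^T(a_0)+\sum_{i=0}^nZ(a_i).
\]
Fix $C_1\ge2\Lambda$ large enough for Theorem~\ref{thm:order}, and take $\delta=1/C_1$. If $2\eta\le\eta_\delta$, Lemma~\ref{lem:early} bounds the expected mean of the sum by $C(n+1)e^{\delta N}n^{-3}\le C/n$. The finitely many other values of $n$ are absorbed into $C$.
\end{proof}

\section{Generalization Error Bounds: Proofs of Theorems~\ref{thm:entropy} and~\ref{thm:gen}}\label{app:entropy}
\begin{lemma}[A dictionary of late states]\label{lem:net}
Let $\Phi=\bar\Psi+\theta$ with $\bar\Psi\in\Omega$ and $|\theta|\le1/\Lambda$, and let $0<\eta<1/2$. There is a set $\mathcal Z(\Phi)\subset U$ of cardinality at most $\eta^{-C}$ such that every $\eta$-pseudo-orbit $(w_j)$ of $\Phi$ satisfies $\operatorname{dist}(w_j,\mathcal Z(\Phi))\le3\eta$ whenever $\Lambda^{-3j}\le\eta$. Condition {\rm(c)} is not needed.
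\end{lemma}

\begin{proof}
Cover $\mathcal C$ by $Q$ balls of radius $\Lambda^{-3}$. If $z,w\in U$ and $\|w-z\|\le r$, then $\Phi(w)\in\Phi(z)+r\mathcal C$. So $\Phi(w)$ lies in one of $Q$ balls of radius $\Lambda^{-3}r$ determined by $z$ and $r$, and we may clip their centers to $U$. By induction, the $j$th states of all $\eta$-pseudo-orbits are covered by $Q^j$ balls of radius $\Lambda^{-3j}+2\eta$. Take their centers for the least $j$ with $\Lambda^{-3j}\le\eta$. Every later state is the $j$th state of a shifted pseudo-orbit.
\end{proof}

For a finite table $\mathcal T\subset X\times X$, define
\[
\operatorname{Dec}_{\mathcal T}(w)=\max\bigl(\{-1\}\cup\{y:(z,y)\in\mathcal T,\ z\le w\}\bigr).
\]

\begin{proof}[Proof of Theorem~\ref{thm:entropy}{\rm(i)}]
Let $\eps$ be small, $\eta=\eps^{q+\nu}$ and $\xi=\eps^4$. Choose $N\le C\log(1/\eps)$, with $C$ independent of $\nu$, such that Theorem~\ref{thm:order} applies and $\Lambda^{-3N}\le\eps^3\le\eta$. Choose $\delta$, depending on $\nu$ but not on $\eps$, such that $e^{2\delta N}\le\eps^{-\nu/2}$. Since all maps are bounded by $1$, Lemma~\ref{lem:early} gives, for small $\eps$,
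\begin{equation}\label{eq:width}
\|G^{8\eta}_{j,T}-G^{-8\eta}_{j,T}\|_q^q\le16C_\delta\,\eps^{q+\nu/2}\le\eps^q\qquad(j\le2N,\ T\ge j).
\end{equation}
Fix a minimal $\eta$-net of $\Omega$. Given $\Psi$ and $T$, let $\bar\Psi$ be a point of the net with $d(\Psi,\bar\Psi)\le\eta$.

If $T\le2N$, the maps $(\bar\Psi\pm\eta)^T$ bracket $\Psi^T$, with width at most $\eps$ by \eqref{eq:width} for $\bar\Psi$. Now let $T>2N$, and put $\Phi=\Psi-8\eta$ and $G=\Psi^{T-N}$. Monotonicity gives
\begin{equation}\label{eq:margin}
\Phi^N+6\eta\le(\Psi-2\eta)^N\le(\bar\Psi-\eta)^N\le\Psi^N .
\end{equation}

\emph{Step 1: Choice of the table.} Take the sets $E_i$ of Theorem~\ref{thm:order} for $\Phi$, and split each according to the integer $\lfloor\av{G(\Phi^Nu_0)}/\eps\rfloor$. This produces $k'\le C\eps^{-1}\log(1/\eps)$ nonempty pieces. In each piece $E$, choose $a\in E$ such that
\[
\Pi\{u_0\in E:\av{\Phi^Nu_0}<\av{\Phi^Na}\}\le\xi .
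\]
If $\av{\Phi^N\cdot}$ has a minimizer on $E$, take it. Otherwise, take a late term of a minimizing sequence. Put $z_E=\Phi^Na$.

For all $u_0\in E$ outside a set of probability $2\xi$, the state $\Phi^Nu_0$ is ordered with $z_E$ and has at least the same mean. Since $\mu$ has full support, $z_E\le\Phi^Nu_0$. The function $G(\Phi^Nu_0)-G(z_E)$ has mean less than $\eps$. It has the form $Kf$ with $f\ge0$ and $K$ as in (a), so its supremum is at most $\Lambda^2\eps$. We conclude that, outside a set of probability $(2k'+1)\xi\le\eps^2$, there is a piece $E$ with
\begin{equation}\label{eq:landmark}
z_E\le\Phi^Nu_0,\qquad G(z_E)\ge G^{-8\eta}_{N,T}(u_0)-\Lambda^2\eps .
\end{equation}

\emph{Step 2: Rounding.} Orbits of $\Phi$ are $\eta$-pseudo-orbits of $\bar\Psi-8\eta$, and orbits of $\Psi$ are $\eta$-pseudo-orbits of $\bar\Psi$. Since $T-N>N$, Lemma~\ref{lem:net} provides $\tilde z_E\in\mathcal Z(\bar\Psi-8\eta)+3\eta$ and $\tilde y_E\in\mathcal Z(\bar\Psi)-3\eta$ with
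\[
z_E\le\tilde z_E\le z_E+6\eta,\qquad G(z_E)-6\eta\le\tilde y_E\le G(z_E).
\]
Let $\mathcal T$ consist of the pairs $(\tilde z_E,\tilde y_E)$, and put $\underline\Gamma=\operatorname{Dec}_{\mathcal T}\circ(\bar\Psi-\eta)^N$.

If $\tilde z_E\le(\bar\Psi-\eta)^Nu_0$, then $z_E\le\Psi^Nu_0$ by \eqref{eq:margin}, and so $\tilde y_E\le\Psi^Tu_0$. Thus $\underline\Gamma\le\Psi^T$ everywhere. Conversely, if \eqref{eq:landmark} holds, then $\tilde z_E\le(\bar\Psi-\eta)^Nu_0$ by \eqref{eq:margin}, and so
\[
\underline\Gamma(u_0)\ge G^{-8\eta}_{N,T}(u_0)-\Lambda^2\eps-6\eta .
\]
With \eqref{eq:width}, this gives $\|\Psi^T-\underline\Gamma\|_q\le C\eps$. The assumptions are invariant under the reflection $u\mapsto-u$, so the same construction gives an upper bracket from the same $\bar\Psi$.

\emph{Step 3: Counting.} Given $\bar\Psi$, a bracket is determined either by a horizon $T\le2N$ or by two tables. Each table has at most $C\eps^{-1}\log(1/\eps)$ entries, drawn from a fixed set of size $\eta^{-C}$. Hence
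\[
H_q(C\eps)\le\mathcal H_\Omega(\eps^{q+\nu})+C\eps^{-1}\log^2(1/\eps).
\]
Apply this with $\eps/C$ and $\nu/2$ in place of $\eps$ and $\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:entropy}{\rm(ii)}]
Let $\eta=\eps^3$, and let $N$ be minimal with $\Lambda^{-N}\le\eps$. By (a), if $w\ge u+c$ with $c\ge0$, then $\Psi(w)\ge\Psi(u)+c/\Lambda$. Put $h=16\Lambda^{2N}\eta\le C\eps$. For $j\le2N$, induction gives
\[
(\Psi-8\eta)^j(u_0)\ge\Psi^j(u_0-h)+h\Lambda^{-j}-16\eta\ge\Psi^j(u_0-h),
\]
and likewise $(\Psi+8\eta)^j(u_0)\le\Psi^j(u_0+h)$. Along each line, $c\mapsto\av{\Psi^T(g+c)}$ is monotone with values in $[-1,1]$. So Assumption~\ref{ass:data} gives $\E\av{\Psi^T(u_0+h)-\Psi^T(u_0-h)}\le4\rho h$. This replaces \eqref{eq:width}, with $q=1$ and bound $C\eps$, and settles the horizons $T\le2N$.

For $T>2N$, use the whole dictionary. For each $z\in\mathcal Z(\bar\Psi)$, put $\tilde z=\max\{z-3\eta,-1\}$, and choose $\tilde y\in\mathcal Z(\bar\Psi)-3\eta$ between $G(\tilde z)-6\eta$ and $G(\tilde z)$. Define $\underline\Gamma$ from this table as before, so that $\underline\Gamma\le\Psi^T$. By Lemma~\ref{lem:net}, for $w=(\bar\Psi-\eta)^Nu_0$ some entry satisfies $w-6\eta\le\tilde z\le w$. By \eqref{eq:margin}, it follows that $\underline\Gamma\ge G^{-8\eta}_{N,T}-6\eta$. Upper brackets again come from reflection. Given $\bar\Psi$, there are at most $\exp(\eps^{-C})$ tables. Hence $H_1(C\eps)\le\mathcal H_\Omega(\eps^3)+\eps^{-C}$, which implies the claim.
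\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Write $\Gamma_*=\Psi_*^T$, $Z_\Gamma=(\Gamma-y)^2-(\Gamma_*-y)^2$, and $\mathbb P_n$ for the empirical mean. For $U$-valued maps,
\[
\E Z_\Gamma=\mathcal L[\Gamma],\qquad|Z_\Gamma-Z_{\Gamma'}|\le6|\Gamma-\Gamma'|,\qquad\E Z_\Gamma^2\le36\,\mathcal L[\Gamma].
\]
Take a bracketing that attains $H_q(\eps)$, and put $\Delta_n=(H_q(\eps)+\log(2/\zeta))/n$. By Bernstein's inequality and a union bound, with probability at least $1-\zeta$ all brackets satisfy
\[
\tfrac12\mathcal L[\underline\Gamma]-C\Delta_n\le\mathbb P_nZ_{\underline\Gamma}\le2\mathcal L[\underline\Gamma]+C\Delta_n,\qquad
\mathbb P_n|\overline\Gamma-\underline\Gamma|\le2\eps+C\Delta_n .
\]
For (i), let $q=1$ and take the bracket of $\widehat\Gamma$. Since $\mathbb P_nZ_{\widehat\Gamma}\le0$, we get $\mathbb P_nZ_{\underline\Gamma}\le12\eps+C\Delta_n$. Hence $\mathcal L[\widehat\Gamma]\le2\mathcal L[\underline\Gamma]+4\eps\le C(\eps+\Delta_n)$.

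For (ii), let $q=2$ and take the bracket of $\Gamma_*$, so that $\mathcal L[\underline\Gamma]\le\eps^2$. Then
\[
\tfrac12\mathcal L[\widehat\Gamma]-C\Delta_n\le\mathbb P_nZ_{\widehat\Gamma}\le\mathbb P_nZ_{\underline\Gamma}\le2\eps^2+C\Delta_n.\qedhere
\]
\end{proof}

\section{Long-Time Prediction: Proof of Theorem~\ref{thm:rollout}}\label{app:rollout}
In this appendix, constants may depend on $\Psi$.

\paragraph{Step 1: Exact orbits.}
We show that, along every orbit, $m_j$ is either unbounded or decays exponentially. This is a version of the alternative in \cite{PT}. Suppose that $m_j$ is bounded. For each $k$, a maximizer of $m_je^{-\gamma j}$ over $j\ge k$ is a slow time, so there are infinitely many slow times. By (b), two of them, $s$ and $s+p$, satisfy $\|u_{s+p}-u_s\|\le r_0$.

If $u_N$ and $u_{N+p}$ are ordered for some $N\ge s$, then $(u_{N+kp})_k$ is monotone and precompact, so it converges. Otherwise, Lemma~\ref{lem:alt} with $w_j=u_{j+p}$ shows that $\sum_j\|u_{j+p}-u_j\|<\infty$, so $(u_{s+kp})_k$ converges. In both cases the orbit approaches the cycle of a periodic point $\varphi=\Psi^p(\varphi)$. By (c), \eqref{eq:harnack} and Gelfand's formula, $m_j^{p/j}$ tends to the spectral radius of $(\Psi^p)'(\varphi)$. This limit is at most $1$ and differs from $1$, so $m_j$ decays exponentially.

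\paragraph{Step 2: Nearby pseudo-orbits.}
Each $u\in U$ has a neighborhood in $U$ and a tolerance $\eta>0$ such that one of the following holds for all $\eta$-pseudo-orbits that start in this neighborhood.
\begin{itemize}
\item[(E)] $J_{j,0}1\ge2$ for a fixed $j\ge1$.
\item[(C)] $\|J_{T,s}\|\le Ce^{-c(T-s)}$ for all $T\ge s\ge0$, with fixed $C,c>0$.
\end{itemize}
Indeed, if $m_j$ is unbounded along the orbit of $u$, then $\min v_j>2$ for some $j$, and (E) follows by continuity. Otherwise, choose $\delta$ below the decay rate, and then $j$ with $m_j<B_\delta^{-1}e^{-\delta j}$. This strict inequality also persists by continuity. It forces $s_0\le j$ in Lemma~\ref{lem:trap}, which gives (C).

\paragraph{Step 3: Conclusion.}
Cover the compact set $\overline{\Psi(U)}$ by finitely many of these open neighborhoods. For some $\eta_0\in(0,1/\Lambda]$ below all their tolerances, they contain every state $u_j$, $j\ge1$, of every $\eta_0$-pseudo-orbit. Starting at time $1$, apply (E) repeatedly until a time $s_1\le\infty$ at which (C) applies. Each application doubles $\min v_j$ within a bounded number of steps. Hence $m_s\ge C^{-1}e^{cs}$ for $s<s_1$, and by \eqref{eq:harnack},
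\[
\sum_{s=1}^T\av{J_{T,s}1}\le C\sum_{s<s_1}e^{-cs}m_T+C\sum_{s_1\le s\le T}e^{-c(T-s)}\le C(1+m_T).
\]
Let $\eta=d(\widehat\Psi,\Psi)\le\eta_0$ and $Z=(\Psi+\eta)^T-(\Psi-\eta)^T$. Then \eqref{eq:chain} with $N=T$ and \eqref{eq:mean} give $\E\av{Z(u_0)}\le C\eta$. We have $Z(u_0)=Kf+2\eta$ with $f\ge0$ and $K$ as in (a), so $\|Z(u_0)\|\le\Lambda^2\av{Z(u_0)}$. Both $\widehat\Psi^T$ and $\Psi^T$ lie between $(\Psi-\eta)^T$ and $(\Psi+\eta)^T$, which proves the bound. For $\eta>\eta_0$, the error is at most $2\le2\eta/\eta_0$. \qed

\section{The Torus: Proofs of Theorem~\ref{thm:torus} and Corollary~\ref{cor:fno}}\label{app:torus}
\begin{proof}[Proof of the upper bounds]
Proposition~\ref{prop:pde} applies, including (c) when $\beta>1$. Gr\"onwall's inequality gives $d(\Psi_F,\Psi_{\bar F})\le e^L\sup|F-\bar F|$. A ball of $C^\beta[-1,1]$ has sup-norm entropy $O(\eps^{-1/\beta})$ \cite{KT}, so $\mathcal H_\Omega(\eps)\le C\eps^{-1/\beta}$. For small $\eps$, Theorem~\ref{thm:entropy} now gives $H_1(\eps)\le\eps^{-C}$ if $\beta=1$, and $H_q(\eps)\le C\eps^{-1}\log^2(1/\eps)$ if $\beta>q$. In Theorem~\ref{thm:gen}, take $\eps=n^{-c}$, $\eps=n^{-1/2}\log n$ and $\eps=n^{-1/3}(\log n)^{2/3}$ in the three cases, and integrate the tail bound. Small values of $n$ are absorbed into $C$.
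\end{proof}

\begin{proof}[Proof of \eqref{eq:lower}]
\emph{Step 1: The hypotheses.} Since $\sigma/L$ is small, there is a smooth $F_0$ that vanishes on $[-1/2,1/2]$, with $F_0(\pm1)=\mp\sigma$ and $\|F_0\|_{C^\beta}\le L/2$. Let $I\subset(-1/2,1/2)$ be an interval on which the density of $\av{u_0}$ is bounded below. This density is at most $\rho$ by Assumption~\ref{ass:data}. Divide $I$ into $k$ intervals $I_j=[c_j,c_j+h]$ with $h=|I|/k$. Fix a nonzero $b\ge0$ in $C_c^\infty(0,1)$, and for $\tau\in\{-1,1\}^k$ put
\[
f_\tau(u)=\sum_{j=1}^k\tau_j\,h\,b\Bigl(\frac{u-c_j}h\Bigr),\qquad F_\tau=F_0+\frac{f_\tau}T .
\]
Then $F_\tau\in\mathcal F_\beta$ for $T\ge Ck^{\beta-1}$, and $f_\tau$ and $f_\tau'$ are bounded independently of $k$.

\emph{Step 2: The time-$T$ maps.} Since $\pm1/2$ are equilibria, the solution stays between them and solves $\partial_tu=\Delta u+f_\tau(u)/T$. Put $\bar u(t)=\av{u(t)}$. The estimate $\|e^{t\Delta}g-\av g\|\le Ce^{-t}\|g\|$ and Duhamel's formula give $\|u(t)-\bar u(t)\|\le C(e^{-t}+1/T)$. Hence
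\[
|\bar u'-f_\tau(\bar u)/T|\le CT^{-1}(e^{-t}+1/T).
\]
Let $\phi_\tau$ be the time-one map of the ODE $\dot c=f_\tau(c)$, and put $\Gamma_\tau(u_0)=\phi_\tau(\av{u_0})$. Gr\"onwall's inequality on $[0,T]$ yields
\[
\|\Psi_{F_\tau}^T(u_0)-\Gamma_\tau(u_0)\|\le C/T .
\]

\emph{Step 3: Testing.} On $I_j$, the map $\phi_\tau$ is the time-one map of $\tau_jb$ rescaled by $h$. So flipping $\tau_j$ changes $\Gamma_\tau$ only on the event $\av{u_0}\in I_j$, by a squared $L^2$ distance comparable to $k^{-3}$. Given any estimator $\widehat\Gamma$, choose the nearer alternative on each of these events. This defines $\widehat\tau$ with
\[
\|\widehat\Gamma-\Gamma_\tau\|_2^2\ge C^{-1}k^{-3}\,\#\{j:\widehat\tau_j\ne\tau_j\}.
\]
The labels have conditional means in $[-1/2,1/2]$. So the Kullback--Leibler divergence between the laws of the data under neighboring sign vectors is at most $Cn(k^{-3}+T^{-2})$. This is at most $1/2$ when $k=\lceil C'n^{1/3}\rceil$ and $T\ge C''n^{\beta/3}$, with $C'$ and then $C''$ large. Under this condition, Assouad's lemma \cite[Theorem~2.12]{Tsybakov} gives $\max_\tau\E\#\{j:\widehat\tau_j\ne\tau_j\}\ge k/4$. Therefore
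\[
\max_\tau\E\mathcal L[\widehat\Gamma]\ge C^{-1}k^{-2}-CT^{-2}\ge C^{-1}n^{-2/3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fno}]
The operator $P_M$ is a contraction in the supremum norm, and
\[
\|(P_M-I)e^{t\Delta}g\|\le C_dM^{-1/2}t^{-1/4}\|g\|
\]
by \cite[Appendix~F.3]{TS}. Let $u$ be the solution starting from $w\in U$, and put $e_k(t)=\|y^{(k)}(t)-u(t)\|$. Then $e_0\le1$, and for $0<t\le1$,
\[
e_{k+1}(t)\le C(M^{-1/2}t^{-1/4}+W^{-1})+L\int_0^te_k(s)\,ds .
\]
Iterating gives $e_\ell(1)\le\eta_{\rm FNO}$. Clipping does not increase the error.

It remains to exclude neutral periodic points, so that Theorem~\ref{thm:rollout} applies. A constant periodic point is a zero $c$ of $F$, and its spectral radius is $e^{pF'(c)}\ne1$. A nonconstant periodic point $\varphi$ is unstable, by the classical device of differentiating in space \cite{CH}. Indeed, $\varphi$ is $C^1$ by parabolic smoothing, and some $\partial_i\varphi$ takes both signs. Translation invariance gives $K\partial_i\varphi=\partial_i\varphi$ for $K=(\Psi^p)'(\varphi)$. By \eqref{eq:sep}, $\|K^k\|\ge e^{6\gamma pk}/2$ for all $k$. So the spectral radius is at least $e^{6\gamma p}>1$.
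\end{proof}

\end{document}
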